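\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\SPP}{\textup{(\texttt{SPP\_PostPrice})}}

\title{Sequential Peer Prediction with Posted Prices:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peer prediction lets a data requester pay for effort on tasks whose answers she cannot check. Liu and Chen proposed a posted-price mechanism that learns how much to pay, with regret $\tilde O(T^{3/4})$ over $T$ rounds. In this paper we give a short, self-contained proof of their regret theorem, for the same mechanism and all values of its parameters. The proof uses a difference of squares and one exponential moment, and quotes no concentration inequality. It also shows that (1) the requester needs no lower bound on workers' low-effort accuracy $p_L>1/2$, and (2) regret $\tilde O(T^{5/6})$ is attainable uniformly in $p_L$. We further correct the dependence of one constant on $p_L$, and show that the corrected exponent is best possible.
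\end{abstract}

\section{Introduction}

A requester who buys labels from a crowd usually has no ground truth to compare them with. \emph{Peer prediction} mechanisms compare workers with each other instead, and a suitable comparison rewards both effort and honesty \citep{DG13}. The right size of the reward depends on what effort costs the workers, which the requester rarely knows.

\citet{LC17} showed that the reward can be learned from the reported labels alone. Their mechanism \SPP{} tries prices on a grid, infers the accuracy at each price from how often two workers agree, and then posts the price that looks best. Their main result (Theorem 8 there) bounds its regret by $\tilde O(T^{3/4})$. The proof controls a square root near its singularity by the mean value theorem, applies a Chernoff bound, and accounts separately for accurate and inaccurate estimates. It builds on an equilibrium calculation that treats the terms of the reward one at a time.

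Our contributions are as follows. (1) We prove the regret theorem in three displayed inequalities, working directly in expectation. No derivative, tail bound or failure event appears. (2) We derive the required equilibrium and the matching probability from a single product identity, so no lemma of the original paper is assumed. (3) The shorter argument needs less: the requester no longer has to know a lower bound on $p_L$ that exceeds $1/2$. (4) We correct a constant. The original bound displays a factor $(2p_L-1)^{-1/2}$, and we show that a bound uniform over instances needs $(2p_L-1)^{-1}$. The rates in $T$ are unaffected.

Section \ref{sec:model} recalls the model, and Section \ref{sec:static} treats a single round. Section \ref{sec:learn} gives the mechanism and the complete regret proof. Section \ref{sec:end} concludes. The appendix contains the one-round calculation and the example for (4).

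\subsection{Related work}

The closest work is \citet{LC17}, and we know of no other proof of its theorem. The model, the mechanism, the cross-validation argument in Lemma \ref{lem:dyn}, and the division of regret into exploration, estimation and discretization all come from that paper. Its predecessor \citep{LC16} asks workers to report their costs. More recently, \citet{HSTZ25} obtained square-root regret in a different model, with myopic agents and a warm start that uses ground truth.

Our tools are standard, and our contribution is their use in this analysis. The product identity for $\pm1$ labels is common in crowdsourcing; see \citet{BC17}. \citet{SAFP16} express expected multi-task payments through correlations. Bounding an expected maximum by Jensen's inequality and an exponential moment is a textbook device \citep[Section 2.5]{BLM13}. On the bandit side, see \citet{K04} for uniform grids, \citet{VLZ13} for data-independent exploration schedules, and \citet{BMS11} for the expected loss of the empirically best arm.

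\section{Problem Formulation}\label{sec:model}

\subsection{Tasks and workers}

We use the model of \citet{LC17}. There are $N\ge4$ workers. Tasks have i.i.d.\ true labels $y\in\{-1,+1\}$ with mean $\mu\in(-1,1)$. Low effort is free. The cost of High effort is private and i.i.d.\ over (worker, task) pairs, with a concave c.d.f.\ $F$ on $[0,c_{\max}]$; we set $F=1$ beyond $c_{\max}$. Under effort $e\in\{L,H\}$ a worker observes the true label with probability $p_e$, errors being independent. We assume $1/2<p_L<p_H\le1$ and write
\[
\gamma:=2p_L-1.
\]
Having seen his costs, a worker decides for each task which effort to exert, and whether to report his observation or its negation. He maximizes expected payment minus cost.

\subsection{Reward mechanism}

Besides a fixed base payment, a worker receives the bonus of \citet{DG13}, scaled by a posted price $B\in[0,\bar B]$. For a task of worker $i$, take a reference worker $j$ on the same task, and let $r_i,r_j$ be their reports. Take also two disjoint \emph{comparison sets}, consisting of $d$ other tasks of $i$ and $d$ other tasks of $j$. Let $f_i,f_j$ be the fractions of $+1$ reports on these sets. The bonus is
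\begin{equation}\label{eq:bonus}
B\bigl[\mathbf 1(r_i=r_j)-f_if_j-(1-f_i)(1-f_j)\bigr]
=\tfrac B2\bigl[r_ir_j-(2f_i-1)(2f_j-1)\bigr].
\end{equation}
Each task of a worker lies in $\rho d$ of his comparison sets, for a fixed $\rho\in[0,1]$.\footnote{We take $\rho$ to be the same in every round. This is implicit in \citet{LC17}, where one function $\bar p(B)$ describes all rounds. When $\mu=0$ the value of $\rho$ plays no role.}

\subsection{Data requester model}

The requester aggregates the $K$ reports on a task by majority vote, with ties going to $-1$. Suppose that reports are correct with probability $p$ and the price is $B$. Her utility $u(p,B)$ is the probability that the vote is correct, minus $\eta>0$ times the expected total bonus paid for the task. If $\bar p(B)$ denotes the equilibrium accuracy at price $B$, her objective is
\[
\U(B):=u(\bar p(B),B),
\]
with maximizer $B^*$. She can evaluate $u$, but she does not know $\bar p$.

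\subsection{Sequential learning setting}

There are $T$ rounds, each with fresh tasks and costs. In round $t$, worker group $g$ is offered a price $B_{g,t}$ and receives a share $\omega_g(t)$ of the assignments, where $\sum_g\omega_g(t)=1$. The regret is
\[
R(T):=\E\sum_{t=1}^T\sum_g\omega_g(t)\bigl[\U(B^*)-\U(B_{g,t})\bigr].
\]

\section{One stage analysis}\label{sec:static}

It is convenient to describe a report by a single number.

\begin{definition}
A report $r$ on a task with true label $y$ has \emph{quality} $x$ if $\E[r\mid y]=xy$. Its accuracy is then $(1+x)/2$.
\end{definition}

Reports of different workers are independent given the true labels. Hence two such reports, of qualities $x$ and $x'$, satisfy
\begin{equation}\label{eq:product}
\E[rr']=\begin{cases}xx'&\text{on the same task,}\\ \mu^2xx'&\text{on different tasks.}\end{cases}
\end{equation}
In particular, two reports of quality $x$ on the same task match with probability $(1+x^2)/2$.

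The same identity makes the expected bonus linear in a worker's own qualities. This gives the following form of Theorem 2 of \citet{LC17}, proved in Appendix \ref{app:static}. We call a Bayesian Nash equilibrium (BNE) symmetric if all workers apply one rule to all tasks.

\begin{lemma}\label{lem:static}
For each $B>0$ there is a symmetric BNE with truthful reporting, unique up to null sets. In it a worker exerts effort when his cost is below a positive threshold, and his accuracy $\bar p(B)$ is at least $p_L$. No symmetric BNE gives workers higher utility.
\end{lemma}

\section{Sequential Peer Prediction}\label{sec:learn}

\subsection{Challenges}

The analysis has two obstacles. First, quality is recovered from the matching probability by a square root, whose derivative is unbounded. We avoid the derivative by writing $|\tilde x^2-x^2|\ge x|\tilde x-x|$ for $\tilde x,x\ge0$, so that only the \emph{true} quality has to stay away from zero. Second, the posted price depends on the estimates at all grid points. We therefore bound the expectation of the largest error, which one exponential moment does for the whole grid.

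\subsection{Mechanism}

Fix $0<\theta,z<1$ and a floor $p_0\in[1/2,p_L]$. \citet{LC17} take $p_0$ to be $p_L$ or a known lower bound on it that exceeds $1/2$. We also allow $p_0=1/2$, which requires no knowledge of $p_L$. Put
\[
N_a:=\lceil T^z\rceil,\qquad B_k:=k\bar B/N_a\quad(1\le k\le N_a),\qquad D(t):=t^\theta\log t.
\]
The workers are split at random into two groups whose sizes differ by at most one. Reference workers always come from one's own group. To \emph{explore} $B_k$ is to offer it to a random pair from each group, and to record for each pair one \emph{sample}: the indicator that their reports on a common task match.

\paragraph{Mechanism 1 \SPP.} Explore every price once. Then, in round $t=1,\dots,T$:
\begin{enumerate}
\item \emph{Exploration.} If some prices have been explored fewer than $D(t)$ times, explore one of them at random.
\item \emph{Exploitation.} Otherwise, do the following for each group. Let $\tilde q_k$ be the mean of the \emph{other} group's samples at $B_k$, and set
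\[
\tilde x_k:=\sqrt{\max\{2\tilde q_k-1,\,(2p_0-1)^2\}},\qquad \tilde p_k:=(1+\tilde x_k)/2.
\]
Offer the whole group a price $B_k$ that maximizes $u(\tilde p_k,B_k)$.
\end{enumerate}
The \emph{schedule} consists of the groups, the exploration rounds, and the prices and pairs used in exploration. It is generated without looking at any report.

\subsection{Equilibrium analysis}

\begin{lemma}\label{lem:dyn}
Playing the strategy of Lemma \ref{lem:static} for the current price in every round is a BNE of \SPP.
\end{lemma}

\begin{proof}
Suppose that everyone except worker $i$ plays this way. The prices offered to his group are determined by the schedule and by the other group's samples, and he influences neither. His reference workers respond only to those prices. So his action in a round affects his utility in that round alone, where Lemma \ref{lem:static} gives a best response.
\end{proof}

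As in \citet{LC17}, regret is evaluated at this equilibrium.

\subsection{Performance of \SPP}

We keep the Lipschitz hypothesis of the original theorem.

\begin{assumption}\label{as:lip}
For all $B,B'\in[0,\bar B]$ and $p\in[p_0,1]$,
\[
|u(p,B')-\U(B)|\le L_1|p-\bar p(B')|+L_2|B'-B|.
\]
\end{assumption}

Let $W:=\max\U-\min\U$, which is at most $L_2\bar B$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:lip}, for all $0<\theta,z<1$ and $T\ge2$, \SPP{} satisfies
\[
R(T)\le W\lceil T^z\rceil\lceil T^\theta\log T\rceil+\frac{12L_1}{2p_L-1}\,T^{1-\theta/2}+L_2\bar B\,T^{1-z}+2W.
\]
In particular, $\theta=1/2$ and $z=1/4$ give $R(T)=O(T^{3/4}\log T)$.
\end{theorem}

\begin{proof}
Condition on the schedule. A group's samples are then independent, and by \eqref{eq:product} those at $B_k$ have mean $q_k:=(1+x_k^2)/2$, where $x_k:=2\bar p(B_k)-1\ge\gamma$.

By round $t\ge2$ no price has been explored more than $\lceil D(t)\rceil$ times. So the explorations, together with rounds $1$ and $2$, cost at most $W(N_a\lceil D(T)\rceil+2)$.

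Now fix a group and an exploitation round $t\ge3$. Every price has exactly $n:=\lceil D(t)\rceil\ge2$ samples. Each was therefore explored in an earlier round, so $N_a<t$. Let $\varepsilon:=\max_k|\tilde q_k-q_k|$. Since $(2p_0-1)^2\le x_k^2$, the floor can only move $2\tilde q_k-1$ towards $x_k^2$. Hence, for all $k$,
\begin{equation}\label{eq:square}
2\gamma\,|\tilde p_k-\bar p(B_k)|\le(\tilde x_k+x_k)\,|\tilde x_k-x_k|=|\tilde x_k^2-x_k^2|\le2\varepsilon.
\end{equation}
Let $B_J$ be the posted price, and let $B_k$ be within $\bar BT^{-z}$ of $B^*$. The choice of $J$, Assumption \ref{as:lip} and \eqref{eq:square} give
\begin{equation}\label{eq:gap}
\begin{aligned}
\U(B^*)-\U(B_J)&\le\bigl[\U(B^*)-u(\tilde p_k,B_k)\bigr]+\bigl[u(\tilde p_J,B_J)-\U(B_J)\bigr]\\
&\le 2L_1\varepsilon/\gamma+L_2\bar BT^{-z}.
\end{aligned}
\end{equation}

It remains to bound $\E\varepsilon$. Put $\lambda:=t^{-\theta/2}\le1$, so that $2N_a\le t^2\le e^{2n\lambda^2}$. A centered sample $Y$ has $|Y|\le1$, and $e^v\le1+v+v^2$ on $[-1,1]$, so $\E e^{\pm\lambda Y}\le1+\lambda^2\le e^{\lambda^2}$. By Jensen's inequality and independence,
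\begin{equation}\label{eq:moment}
e^{n\lambda\E\varepsilon}\le\E e^{n\lambda\varepsilon}\le\sum_{k,\pm}\E e^{\pm n\lambda(\tilde q_k-q_k)}\le2N_a\,e^{n\lambda^2}\le e^{3n\lambda^2}.
\end{equation}
Thus $\E\varepsilon\le3t^{-\theta/2}$. Take expectations in \eqref{eq:gap}, average over the groups, and sum using $\sum_{t\le T}t^{-\theta/2}\le2T^{1-\theta/2}$.
\end{proof}

\paragraph{Comparison with the original statement:} Theorem 8 of \citet{LC17} asserts that, for positive constants $C(\theta)$ and $C(z)$,
\[
R(T)\le O(\lceil T^{\theta+z}\log T\rceil)+\frac{L_1C(\theta)}{\sqrt{2p_L-1}}\,T^{1-\theta/2}+L_2C(z)\bar B\,T^{1-z}+\text{const}.
\]
Theorem \ref{thm:main} gives this with $C(z)=1$ and $C(\theta)=12/\sqrt{2p_L-1}$. At $\theta=1/2$, $z=1/4$ the first term absorbs the second, so there any $C(\theta)>0$ will do.

The original proof arrives at constants free of $p_L$, by using that the matching probability is at least $p_L$. That step fails: at accuracy $p_L$ the matching probability is $(1+\gamma^2)/2$, which is less than $p_L=(1+\gamma)/2$. The case $a=1/2$ of the next result shows that the constants in the displayed bound cannot all be uniform over instances. The result is proved in Appendix \ref{app:sharp} and is not needed for Theorem \ref{thm:main}.

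\begin{proposition}\label{prop:sharp}
Let $0\le a<1$, $\theta=1/2$ and $0<z<\frac{1-a}{8(1+a)}$. There is a sequence of instances and horizons $T\to\infty$, with $p_0=p_L$, $L_1=3$, $\bar B=1$ and $L_2\le1$, along which
\[
\frac{R(T)}{T^{\theta+z}\log T+(2p_L-1)^{-a}\,T^{1-\theta/2}+L_2T^{1-z}}\longrightarrow\infty.
\]
\end{proposition}

\subsection{Beyond $p_L>1/2$}

In their appendix, \citet{LC17} ask for an estimation bound that does not rely on $p_L>1/2$. Changing one line of the proof supplies it. Since $\tilde x_k,x_k\ge0$, we may replace \eqref{eq:square} by
\[
4|\tilde p_k-\bar p(B_k)|^2=|\tilde x_k-x_k|^2\le|\tilde x_k^2-x_k^2|\le2\varepsilon.
\]
The term $2L_1\varepsilon/\gamma$ in \eqref{eq:gap} becomes $L_1\sqrt{2\varepsilon}$, whose mean is at most $\sqrt6\,L_1t^{-\theta/4}$. So Theorem \ref{thm:main} also holds with $4L_1T^{1-\theta/4}$ as its second term. Taking $\theta=2/3$ and $z=1/6$ gives $R(T)=O(T^{5/6}\log T)$, with a constant that depends only on $L_1$ and $L_2\bar B$. This covers $p_L=1/2$ too, provided that Assumption \ref{as:lip} holds and workers answer each price with a fixed threshold and truthful reports.

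\section{Conclusion}\label{sec:end}

We gave a short proof of the regret bound for \SPP. One product identity yields both the workers' equilibrium and the mean of the samples, and three inequalities then bound the regret. The proof has explicit constants and applies when the requester knows no bound on $p_L$. We have not revisited the separate claims of \citet{LC17} on collusion, on equilibrium selection in the repeated game, or on workers who are not fully rational.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:static}}\label{app:static}

\begin{proof}
Put $\Delta:=p_H-p_L$ and $\kappa:=1-\rho\mu^2>0$. Suppose that the other workers' reports have quality $x$. Given his costs, worker $i$ chooses a quality $a_s\in\{\pm\gamma,\pm(\gamma+2\Delta)\}$ for each of his tasks $s$. Each task lies in $\rho d$ comparison sets, with weight $1/d$ in each. So by \eqref{eq:bonus} and \eqref{eq:product} his expected total bonus is
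\[
\tfrac12\kappa Bx\sum_s a_s.
\]
If $x>0$, his best response is to report truthfully and to exert effort when the cost is below $\kappa B\Delta x$. Truthful symmetric equilibria therefore correspond to the positive solutions of
\begin{equation}\label{eq:fixed}
x=\gamma+2\Delta F(\kappa B\Delta x).
\end{equation}
Since $F$ is concave and nonnegative, $F(c)/c$ is continuous and nonincreasing on $(0,\infty)$. So the right side of \eqref{eq:fixed}, divided by $x$, decreases strictly and continuously from $\infty$ to $0$. There is thus exactly one positive solution $x(B)$, and $\bar p(B)=(1+x(B))/2\ge p_L$.

This equilibrium gives strictly more than the base payment, since even Low effort earns a positive expected bonus. A symmetric equilibrium with $x=0$ has expected bonus zero. One with $x<0$ becomes the truthful equilibrium when all reports are negated, which changes no utility.
\end{proof}

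\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Let $\gamma:=T^{-1/8-z}$, and let $T\to\infty$ through values for which $N_a$ is even and $\gamma\le1/24$. Take $\mu=0$, $\eta=\bar B=1$, $p_0=p_L=(1+\gamma)/2$, $p_H=1/2+\gamma$, and costs uniform on $[0,\gamma^2]$. Take $K=2$; for example, each group can be a cycle of four workers with one task per edge.

The vote is then correct with probability $\frac12p^2+\frac12(1-(1-p)^2)=p$. With \eqref{eq:fixed} this gives
\[
u(p,B)=p-B(2p-1)^2,\qquad x(B)=\frac{2\gamma}{2-B},
\]
and hence
\[
\U'(B)=\frac{\gamma}{(2-B)^2}\Bigl(1-4\gamma\,\frac{2+B}{2-B}\Bigr)\in[\gamma/8,\gamma].
\]
Since $|\partial u/\partial p|\le3$, Assumption \ref{as:lip} holds with $L_1=3$ and $L_2=\gamma$. Also $B^*=1$, and every price $B\le1/2$ loses at least $\gamma/16$.

Fix the schedule, a group and an exploitation round $t\ge3$. Suppose first that the samples were fair coins. The estimates $\tilde p_k$ would then be i.i.d., so with probability at least $1/2$,
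\[
\max_{k\le N_a/2}u(\tilde p_k,1/2)\ge\max_{k>N_a/2}u(\tilde p_k,1/2).
\]
On this event the posted price is at most $1/2$, because $u(p,B)$ strictly decreases in $B$ when $p\ge p_0>1/2$.

We pass to the true samples by the usual second-moment comparison \citep[Chapter 2]{T09}. There are $m=O(T^{1/2+z}\log T)$ of them. Each has likelihood ratio $1\pm x_k^2$ relative to a fair coin, where $x_k\le2\gamma$. Under fair coins their joint likelihood ratio $\Lambda$ therefore satisfies
\[
\E(\Lambda-1)^2\le(1+16\gamma^4)^m-1=o(1),
\]
because $m\gamma^4=O(T^{-3z}\log T)$. The probability of any event changes by at most $\E|\Lambda-1|=o(1)$, uniformly in $t$.

All but $o(T)$ rounds are exploitation rounds, so
\[
R(T)\ge(1-o(1))\,\gamma T/32=(1-o(1))\,T^{7/8-z}/32.
\]
The three terms in the denominator are $T^{1/2+z}\log T$, $T^{3/4+a(1/8+z)}$ and $T^{7/8-2z}$. By the choice of $z$, each is $o(T^{7/8-z})$.
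\end{proof}

\end{document}
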